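# The Minimax Exponent of Differentially Private Incremental Convex ERM in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to sensitive data is often republished whenever the data set grows. For a stream of $T$ convex Lipschitz losses, the best known $\epsilon$-differentially private method retrains at regular intervals and has total excess risk about $\sqrt{T/\epsilon}$. We determine the optimal exponent in every fixed dimension $d$. The minimax excess risk is $\epsilon^{-1}(\epsilon T)^{\gamma_d+o(1)}$, where $\gamma_d$ is explicit and equals $0,0,\frac15,\frac27,\frac13,\frac7{19},\dots$ for $d=1,2,3,\dots$. The key point is that the average record has low sensitivity on any region where the cumulative loss is nearly affine, and the minimizer can visit only a limited number of such regions. The matching lower bound uses only smooth losses. Under $(\epsilon,\delta)$-differential privacy, our algorithm improves the known exponent $1/3$ in every fixed dimension.

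## 1 Introduction

Empirical risk minimization (ERM) is rarely run only once. A survey or a medical registry keeps collecting records, and its fitted model is expected to stay current. Each published model depends on all earlier records, so a long sequence of releases can expose a record that no single release would.

Differential privacy [12] limits this exposure by adding noise in proportion to the *sensitivity* of what is released. For one release, total excess risk $\tilde O(d/\epsilon)$ is achievable [3]. The question is how much more it costs to release a good model after every record.

Kasiviswanathan, Nissim and Jin [19] introduced this problem as *private incremental ERM*. They nearly matched the one-release cost for least squares, where the tree-based mechanism [5, 13] can track sufficient statistics. For general convex losses they retrain periodically, which gives $\tilde O((Td)^{1/3}/\epsilon^{2/3})$ under $(\epsilon,\delta)$-privacy. The same method gives $\tilde O(\sqrt{Td/\epsilon})$ under $\epsilon$-privacy. To our knowledge, for fixed $d\ge2$ the literature has neither a better exponent nor a lower bound polynomial in $T$.

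Retraining pays the worst-case sensitivity at every release. But if a sum of $n$ convex losses is within $h$ of an affine function on some region, then the average loss is within $h/n$ of an affine function there. Sensitivity therefore shrinks as the search closes in on the minimizer. Measurements made in a region can also be reused when the minimizer returns to it. Counting these regions leads to the exponents
$$\rho_d=\max\Big\{0,\ \max_{m\in\{0,\dots,d-1\}}\Big(1-\frac{2+2^{-m}}{d-m+1}\Big)\Big\},\qquad \gamma_d=\frac{\rho_d}{1+\rho_d}.$$
Our contributions are the following.

- We bound the average sensitivity that accumulates along any path of minimizers (Lemma 2).
- We give an $\epsilon$-private algorithm with excess risk $\epsilon^{-1}(\epsilon T)^{\gamma_d+o(1)}$ for all convex Lipschitz losses (Theorem 2), and an $(\epsilon,\delta)$-private variant (Corollary 1).
- We prove that every $\epsilon$-private algorithm has excess risk $\Omega(\epsilon^{-1}(\epsilon T)^{\gamma_d})$ (Theorem 3).

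| Exponent of $T$ | Retraining | $d\le2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=10$ |
|---|---|---|---|---|---|---|---|
| $\epsilon$-privacy (tight) | 1/2 | 0 | 1/5 | 2/7 | 1/3 | 7/19 | 3/7 |
| $(\epsilon,\delta)$-privacy (upper bound) | 1/3 | 0 | 1/9 | 1/6 | 1/5 | 7/31 | 3/11 |

## 2 Related Work

The closest work is [19]. Cummings et al. [10] extended retraining to databases that grow without bound, and Chaturvedi et al. [7] reduced monotone continual maximization to its batch version. Jain et al. [18] proved polynomial lower bounds for continual selection in a dimension that grows with $T$. Our lower bound uses their idea of letting later records query earlier ones, together with a packing argument [17]. Private online convex optimization was recently settled in fixed dimension up to logarithms [20], but it measures cumulative regret rather than optimality on every prefix.

Wang, Zhao and Wang [22] combined the tree-based mechanism with a sensitivity that shrinks as the estimate converges, for ridge regression with random contexts and private rewards. We use such a combination for worst-case losses, where only the average sensitivity shrinks. We handle this with per-record privacy budgets [14, 16]. Records are grouped by the logarithmic method [4], and overloaded records are reinserted, as in Chan's dynamic convex hull structure [6].

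Our regions are versions of Macbeath regions, and Lemma 1(a, b) adapts their classical stability property [15]. Counting them is standard in polytope approximation [1, 11]. What is new in Lemma 2 is the count along a path of minimizers. Its proof uses Minty's map $x\mapsto x+\partial S(x)$ [9]. Our search routine is the barycentric spanner construction of [2].

## 3 Method

We first fix notation and analyze sensitivity along a path of minimizers. We then build a tree-based mechanism that can exploit average sensitivity, and use it to construct the algorithm. Complete proofs are in the appendix.

### 3.1 Preliminaries

**Incremental ERM.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$ and let $\mathcal C\subseteq\mathbb B$ be a convex body. A *record* is a convex 1-Lipschitz function on $\mathcal C$. Records $f_1,\dots,f_T$ arrive one at a time, with $T$ known, and the algorithm outputs $\theta_t\in\mathcal C$ after seeing $f_t$. It has *excess risk* $\alpha$ if, for every stream, with probability at least $2/3$,
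$$\sum_{i\le t}f_i(\theta_t)-\min_{\theta\in\mathcal C}\sum_{i\le t}f_i(\theta)\le\alpha\qquad\text{for all }t\le T.$$
Unless stated otherwise, hidden constants depend only on $d$.

**Definition 1 (Differential Privacy [12]).** An algorithm is $(\epsilon,\delta)$-private if the laws $\mathbb P,\mathbb P'$ of its whole output on two streams that differ in one record satisfy $\mathbb P(O)\le e^\epsilon\mathbb P'(O)+\delta$ for every event $O$. It is $\epsilon$-private if $\delta=0$. We assume $\epsilon\le1$.

**Sublevel sets.** Extend each record to $\mathbb R^d$ by $x\mapsto\min_{y\in\mathcal C}(f(y)+\|x-y\|)$, which is convex and 1-Lipschitz. Put
$$F_t=2T\operatorname{dist}(\cdot,\mathcal C)+\sum_{i\le t}f_i,\qquad K_t(h)=\{F_t\le\min F_t+h\},\qquad W_t(h)=K_t(h)-K_t(h).$$
The function $F_t$ is $3T$-Lipschitz, and projecting $x$ onto $\mathcal C$ lowers it by at least $T\operatorname{dist}(x,\mathcal C)$. So it suffices to minimize $F_t$. For $0<h\le4T$ and $A\ge1$, these facts and convexity give
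$$K_t(h)\subseteq5\mathbb B,\qquad W_t(h)\supseteq\tfrac{2h}{3T}\mathbb B,\qquad W_t(Ah)\subseteq A\,W_t(h).\tag{1}$$

**Definition 2 (Central Point).** Let $c_0=1/(16(d+1))$. A point $x$ is *$h$-central at time $t$* if $x+c_0W_t(h)\subseteq K_t(h)$.

We use Minkowski's classical inequality for the centroid $z$ of a compact convex set $X\subset\mathbb R^d$ [8]:
$$z+\tfrac1{d+1}(X-X)\subseteq X.\tag{2}$$

**Curvature.** Let $\nabla f(x)$ be the shortest subgradient of a record $f$. For a sum $S$ of records, let $\nabla S$ be the sum of these subgradients, and define
$$\begin{aligned}B_S(y,x)&=S(y)-S(x)-\langle\nabla S(x),y-x\rangle,\\ D_S(x,u)&=S(x+u)+S(x-u)-2S(x),\\ J_S(x,y)&=S(x)+S(y)-2S(\tfrac{x+y}2).\end{aligned}$$
All three are nonnegative and additive in $S$, so removing records can only decrease them. Since $\nabla S(x)-\nabla S(p)$ is a subgradient of $B_S(\cdot,p)\ge0$ at $x$,
$$|\langle\nabla S(x)-\nabla S(p),u\rangle|\le B_S(x+u,p)+B_S(x-u,p)=D_S(x,u)+2B_S(x,p).\tag{3}$$

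**Parameters.** Let $L$ be an integer that is sufficiently large in terms of $d$. Set
$$R=2^L,\quad Q=R^L,\quad h_\ell=\frac{4T}{R^\ell}\ \ (0\le\ell\le L),\quad \sigma=\frac{h_L}{R^2L^{2L}},\quad b=\frac{L^{3L}Q^{1+\rho_d}}{T}.$$
Both $R$ and $L^L$ are $Q^{o(1)}$. Our choices of $L$ will satisfy $Q\le T$.

### 3.2 Sensitivity Analysis along the Path of Minimizers

Define the symmetric convex body
$$M_S(x,h)=\{u\in\mathbb B: D_S(x,u)\le h\}.$$
When $S$ and $h$ are fixed, $\|\cdot\|_x$ denotes the norm with this unit ball. If $S$ is a sum of $n$ records and $y\in x+M_S(x,h)$, the query $f\mapsto B_f(y,x)$ has average value at most $h/n$. The first lemma compares nearby regions.

**Lemma 1 (Local Norms).** *Fix $S$ and $0<h\le4T$.*

*(a) If $A\ge1$, $J_S(x,y)\le Ah$ and $\|y-x\|_x\le A$, then $B_S(y,x)\le2A^2h$ and $\|\cdot\|_x\le14A^2\|\cdot\|_y$.*

*(b) If $\|x-p\|_p\le1/2$, then $\|\cdot\|_x$ and $\|\cdot\|_p$ agree within a factor 14.*

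*(c) Let $x$ be $h$-central at time $t$, with $F_t-S$ convex. Then $\frac{c_0}2W_t(h)\subseteq M_S(x,h)$. If also $y\in K_t(h)$ and $\|x-p\|_p\le1/2$, then $\|\cdot\|_x=O(\|\cdot\|_y)$, $\|y-p\|_p=O(1)$ and $B_S(y,p)=O(h)$.*

The next lemma bounds the number of regions visited, multiplied by the average sensitivity of each.

**Lemma 2 (Accumulated Sensitivity).** *Let $S$ be a sum of $n\ge1$ records and let $h\in[4T/Q,4T]$. For $j=1,\dots,N$, let $p_j$ be $h$-central at a time $t_j$ for which $F_{t_j}-S$ is convex. Suppose that $\|p_j-p_i\|_{p_i}>1/(16d)$ whenever $i<j$. Then*
$$N\cdot\min\{1,h/n\}=O(Q^{\rho_d}\log^dQ).$$

*Proof Sketch.* Sort the points by the widths $r_1\ge\dots\ge r_d$ of their sublevel sets. A volume argument shows that a class has $O(\prod_i\min\{1/r_i,\sqrt{n/h}\})$ points. During $h/r_{k+1}$ rounds the minimizer can move in only $k$ directions, so a class also has $O(Qr_{k+1}/(r_1\cdots r_k))$ points. The worst choice of widths gives $\rho_d$.

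### 3.3 Tree-based Mechanism with Per-record Budgets

Lemma 2 controls the average record, but privacy must hold for every record. We therefore give each record a budget $b$, and move records that exhaust it to a separate copy of the data structure.

The computation has at most $QL$ *steps*. Records pass through *generations* $1,\dots,2L^2$. For a dyadic interval $I$ of steps, the *group* $(g,I)$ consists of the records that entered generation $g$ during $I$ and are still in it. At step $j$, a group is *live* if $I$ belongs to the binary decomposition of $\{1,\dots,j\}$.

There are at most $4L^4$ live groups, and they partition the records that have entered and have not been discarded. Within a step we process generations in increasing order. Hence a group gains no members after its first use.

> **Algorithm 1: Monitor$(q,s)$**, for a live group, a real-valued query $q$ and an accuracy $s$
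>
> 1. Charge $|q(f)|/s$ to each member $f$.
> 2. A member whose charges in its current generation now exceed $b$ moves to the next generation, or is discarded if there is none.
> 3. From now on, track the sum of $q(f)$ over the current members by the tree-based mechanism. A global clock ticks whenever any monitor is opened. When a dyadic interval of ticks ends, release the change of the sum over that interval plus Laplace noise of scale $s/(15L^4)$. The sum counts as zero before the monitor is opened.

The *reading* of a monitor is the resulting estimate of its current sum.

**Theorem 1 (Privacy).** *Suppose that a procedure opens at most $Q^2$ monitors and uses the data only through their readings. Then it is $(360L^8b)$-private. With probability at least $1-1/Q$, every reading is within its accuracy $s$ of the true sum.*

*Proof Sketch.* Given the released values, the movements of a record depend only on that record. Its budget bounds its total effect on the likelihood.

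We call the second conclusion the *accuracy event*. Two routines are built from monitors. All their queries will satisfy $|q|\le2L$.

**Test$(q,H,s)$**, for $q\ge0$ and $\sigma\le s\le H$. Open monitors for $q$ with accuracies $2^js,\dots,2s,s$, where $j\ge0$ is the least integer with $2^js\ge T$. Stop and *fail* as soon as a reading exceeds $H$ plus its accuracy. Otherwise *pass*.

**Search$(x,h)$.** Start with $v_i=\frac h{4T}e_i$ for $i\le d$. A *sweep* goes through all $u=\sum_ia_iv_i\in\mathbb B$ with $a\in(\frac1{4d}\mathbb Z)^d$ and $\|a\|_\infty=2$, and runs Test$(f\mapsto D_f(x,u),\,h/2,\,h/4)$. As soon as some $u$ passes, it replaces a vector $v_i$ with $|a_i|=2$, and a new sweep begins. When none passes, return $E=\operatorname{conv}\{\pm v_1,\dots,\pm v_d\}$. The *reference sum* of $E$ is the sum of the group's members at the start of the last sweep.

**Lemma 3 (Test and Search).** *On the accuracy event, the following hold for a group with at most $n$ members.*

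*(a) A test passes if the sum of $q$ at its start is at most $H$. If it passes, the sum at its end is at most $H+2s$. Its total charge is $O(L^3)\min\{H,n\}/s$.*

*(b) For $h\in[4T/Q,4T]$, a search makes $O(L^2)$ tests. Its output $E$ and reference sum $S$ satisfy $E\subseteq M_S(x,h)\subseteq8dE$.*

### 3.4 Differentially Private Incremental ERM

Each group stores *anchors* and keeps them from one step to the next. A level-$k$ anchor is a pair $(p,E)$, where $E$ was returned by Search$(p,h_k)$. It *covers* the points of $p+\frac12E$. If $k\ge1$, it has a parent $(\bar p,\bar E)$ at level $k-1$. Creating an anchor involves two kinds of measurement.

- **Slope.** For each vector $v_i$ spanning $E$, open a monitor of accuracy $\sigma$ for $f\mapsto\langle\nabla f(p)-\nabla f(\bar p),v_i\rangle$. The anchor's slope $\hat\nabla$ is its parent's slope plus the vector whose inner products with the $v_i$ equal these readings. At level 0 the parent terms are zero.
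- **Shape.** Take a maximal $R^{-4}$-separated subset of $p+LE$ in the norm $\|\cdot\|_E$ with unit ball $E$. For each of its $R^{O(1)}$ points $y$, run Test$(f\mapsto B_f(y,p),\,Lh_k,\,\sigma)$. Keep the points that pass, each with its last monitor.

The anchor's *model* is $U(y)=\langle\hat\nabla,y-p\rangle+\operatorname{env}(y)$. Here $\operatorname{env}$ is the largest convex function that is at most the reading at every kept point. It equals $+\infty$ outside their convex hull. Slopes and models are always recomputed from the current readings.

> **Algorithm 2: Private Incremental ERM**
>
> Fix $x_0\in\mathcal C$ and output it until the first update. At each multiple $t$ of $\lceil T/Q\rceil$, update as follows.
>
> 1. For $\ell=0,\dots,L-1$, perform one step. The records received since the last update enter generation 1 at the start of the step $\ell=0$.
>    - (a) Go through the live groups in order of generation. For each group with no level-$\ell$ anchor covering $x_\ell$:
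>      - For $k=\ell,\ell-1,\dots,0$, let $E_k=$ Search$(x_k,h_k)$.
>      - For $k=0,1,\dots,\ell$, select a level-$k$ anchor $(p,E)$ that covers $x_k$ and has $E_k\subseteq LE$. If there is none, create and select $(x_k,E_k)$, whose parent is the anchor selected at level $k-1$.
>    - (b) From each live group take the model of a level-$\ell$ anchor covering $x_\ell$. Let $\hat F$ be the sum of these models plus $2T\operatorname{dist}(\cdot,\mathcal C)$.
>    - (c) Let $x_{\ell+1}$ be the centroid of $\hat K=\{y\in5\mathbb B:\hat F(y)\le\min_{5\mathbb B}\hat F+h_{\ell+1}/2\}$, or $x_0$ if the minimum is infinite.
> 2. Output the projection of $x_L$ onto $\mathcal C$ until the next update.

Call a run *regular* up to some moment if the accuracy event holds and every $x_k$ computed so far was $h_k$-central at its update time.

**Lemma 4 (Model Accuracy).** *In a regular run, let $U$ be the model of a level-$\ell$ anchor $(p,E)$ that covers $x_\ell$. Let $S'$ be the current sum of its group, $h=h_\ell$ and $\lambda=1/(8R)$. Then*
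$$U\ge S'-S'(p)-2h/R^2\ \text{ everywhere},$$
$$U\le S'-S'(p)+2h/R^2\ \text{ on }(1-\lambda)K_t(h)+\lambda x_\ell .$$

**Lemma 5 (Total Charge).** *In a regular run, the total charge to a group that had $n$ members at its first use is at most $R^{O(1)}Q^{\rho_d}n/\sigma$.*

**Theorem 2 (Excess Risk Bound).** *Let $L$ be the largest integer with $360L^8b\le\epsilon$. As $\epsilon T\to\infty$, Algorithm 2 is $\epsilon$-private and has excess risk*
$$8T/Q=\epsilon^{-1}(\epsilon T)^{\gamma_d+o(1)}.$$

*Proof Sketch.* By Lemma 5, each generation receives at most half as many records as the one before, so very few are discarded. By Lemma 4, $\hat K$ is then comparable to $K_t(h_{\ell+1})$, so its centroid is central and the run stays regular.

**Corollary 1.** *Let $0<\delta\le1/e$ and $\epsilon'=\epsilon/\sqrt{\ln(1/\delta)}$. With Gaussian noise and a suitable $L$, Algorithm 2 is $(\epsilon,\delta)$-private and has excess risk $\frac1{\epsilon'}(\epsilon'T)^{\rho_d/(2+\rho_d)+o(1)}$ as $\epsilon'T\to\infty$.*

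Since $\rho_d<1$, this exponent is below $1/3$ for every $d$.

## 4 Lower Bound

**Theorem 3 (Lower Bound).** *For every convex body $\mathcal C\subseteq\mathbb B$ there are $c,C>0$ such that, whenever $\epsilon T\ge C$, every $\epsilon$-private algorithm has excess risk at least $c\,\epsilon^{-1}(\epsilon T)^{\gamma_d}$. This holds even if all records have 1-Lipschitz gradients.*

*Proof Sketch.* The first records hide one bit in each cell of a grid. Linear records then lead the minimizer through the cells, and accurate outputs reveal every bit. Moving along a coarse direction of the grid takes fewer rounds than moving along a fine one. The hardest grid has $u,u^2,u^4,\dots,u^{2^m},\dots,u^{2^m}$ cells along its axes, which explains the formula for $\rho_d$.

## 5 Conclusions & Future Work

We determined the minimax exponent of $\epsilon$-private incremental convex ERM in every fixed dimension. Periodic retraining is polynomially suboptimal in each of them, yet a polynomial cost is unavoidable from dimension three on. Smoothness does not change the exponent.

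Two questions remain. The $(\epsilon T)^{o(1)}$ factor is large, so the algorithm is not practical, and it would be useful to replace that factor by a polylogarithm. Also, we do not claim that Corollary 1 is tight, and the optimal exponent under $(\epsilon,\delta)$-privacy is left open.

## Appendix

### Missing Proofs

**Proof of Lemma 1.** We drop the subscript $S$.

(a) Let $\beta(s)=B(x+s(y-x),x)$. On $[0,1]$ the function $s\beta(1)-\beta(s)$ is concave and nonnegative, and it equals $J(x,y)/2$ at $s=1/2$. So it is at most $J(x,y)\le Ah$. Also $\beta(1/A)\le D(x,(y-x)/A)\le h$. Hence $\beta(1)\le A(h+Ah)\le2A^2h$.

Put $w=x-(y-x)/A$ and $\tau=1/(A+1)$. Then $x=\tau y+(1-\tau)w$ and $B(w,x)\le h$. For $\|u\|_y\le1$, convexity and (3) give
$$D(x,\tau u)\le\tau\big(D(y,u)+2B(y,x)\big)+2B(w,x)\le7Ah .$$
Thus $\|u\|_x\le7A/\tau\le14A^2$.

(b) We have $J(p,x)\le B(x,p)\le h$. By (3), $D(x,x-p)\le B(2x-p,p)\le h$, so $\|x-p\|_x\le1$. Apply (a) with $A=1$ in both directions.

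(c) For $u\in c_0W_t(h)$ we have $\|u\|\le1$ and $D(x,u)\le D_{F_t}(x,u)\le2h$. This proves the inclusion, and so $\|y-x\|_x=O(1)$. Also $J(x,y)\le J_{F_t}(x,y)\le2h$. Part (a) now gives $\|\cdot\|_x=O(\|\cdot\|_y)$ and $B(y,x)=O(h)$, and part (b) gives $\|y-p\|_p=O(1)$. Finally,
$$B(y,p)=B(y,x)+B(x,p)+\langle\nabla S(x)-\nabla S(p),y-x\rangle,$$
where $B(x,p)\le h$ and, by (3), the last term is at most $3h\|y-x\|_x$. ∎

**Proof of Lemma 2.** The number $n$ is used only as a Lipschitz constant of $S$. Replacing it by $\max\{n,h\}$, we may assume $\eta:=h/n\le1$. Write $W_j=W_{t_j}(h)$ and $Y_j=p_j+\frac{c_0}4W_j$. By centrality and Lemma 1(c),
$$Y_j\subseteq K_{t_j}(h)\cap\big(p_j+\tfrac12M_S(p_j,h)\big).$$

*Step 1: bounded overlap.* Call $i$ and $j$ *linked* if some $y_i\in Y_i$ and $y_j\in Y_j$ satisfy
$$J_S(y_i,y_j)\le Ah,\qquad\|y_i-y_j\|_{p_i}\le A,\qquad\|y_i-y_j\|_{p_j}\le A,$$
where $A$ is a sufficiently large constant. By Lemma 1(a, b), the norms at $p_i,y_i,y_j,p_j$ then agree within a constant factor. So, in the norm $\|\cdot\|_{p_i}$, the points $p_j$ linked to $i$ are $\Omega(1)$-separated and lie in a ball of radius $O(1)$. Each index is therefore linked to $O(1)$ others.

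*Step 2: shape classes.* By John's theorem, each $W_j$ lies between a centered ellipsoid and its dilation by $\sqrt d$. By (1), the semi-axes lie between $\Omega(1/Q)$ and 10. Split the indices into $O(\log^dQ)$ classes such that, within a class, the semi-axes agree up to constants with fixed numbers $1\ge r_1\ge\dots\ge r_d\ge1/Q$. It suffices to show that a class of size $N'$ has $\eta N'=O(Q^{\rho_d})$.

*Step 3: the bound from space.* We show that
$$N'=O\Big(\prod_{i\le d}\min\{1/r_i,\eta^{-1/2}\}\Big).\tag{4}$$
Consider the approximate subdifferential
$$\{\xi: S(y)\ge S(p_j)+\langle\xi,y-p_j\rangle-h\ \text{ for all }y\}\subseteq n\mathbb B .$$
It is compact and convex, and its support function is $\psi(u)=\inf_{s>0}(S(p_j+su)-S(p_j)+h)/s$ [21, §23]. Let $\xi_j$ be its centroid, and put
$$\phi_j(y)=S(y)-S(p_j)-\langle\xi_j,y-p_j\rangle+h\ \ge0.$$

Suppose $D_S(p_j,u)\ge h$. For either sign,
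$$\psi(\pm u)\mp\langle\nabla S(p_j),u\rangle=\inf_{s>0}\frac{B_S(p_j\pm su,p_j)+h}s\ge0 .$$
For at least one sign $B_S(p_j\pm u,p_j)\ge h/2$, and then the infimum is at least $h/2$. So $\psi(u)+\psi(-u)\ge h/2$. By (2), $\psi(u)-\langle\xi_j,u\rangle\ge h/(2d+2)$, and hence $\phi_j(p_j+su)\ge sh/(2d+2)$ for all $s>0$. Taking the contrapositive with $s=15(d+1)$ gives
$$y\in5\mathbb B,\ \ \phi_j(y)\le7h\quad\Longrightarrow\quad\|y-p_j\|_{p_j}\le15(d+1).\tag{5}$$

Let $Z_j=Y_j+\xi_j/n+\sqrt\eta\,\mathbb B$. This set lies in $7\mathbb B$ and has volume $\Omega(\prod_i\max\{r_i,\sqrt\eta\})$. Suppose $Z_i$ meets $Z_j$. Then $(\xi_i-\xi_j)/n=w-(y_i-y_j)$ for some $y_i\in Y_i$, $y_j\in Y_j$ and $\|w\|\le2\sqrt\eta$. It follows that
$$\langle\xi_i-\xi_j,y_i-y_j\rangle\le n\|w\|^2/4\le h.$$
Moreover $\phi_i(y_i)\le\phi_i(y_i)+\phi_i(2p_i-y_i)=D_S(p_i,y_i-p_i)+2h\le3h$, and likewise for $j$. Therefore
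$$\phi_i(y_j)+\phi_j(y_i)=\phi_i(y_i)+\phi_j(y_j)+\langle\xi_i-\xi_j,y_i-y_j\rangle\le7h .$$
Also $J_S(y_i,y_j)\le\phi_i(y_i)+\phi_i(y_j)\le10h$. With (5), this shows that $i$ and $j$ are linked. So each point lies in $O(1)$ of the sets $Z_j$, and comparing volumes proves (4).

*Step 4: the bound from time.* We show that, for $0\le k<d$,
$$N'=O\big(Qr_{k+1}/(r_1\cdots r_k)\big).\tag{6}$$
Let $\Pi_j$ be the orthogonal projection onto the $k$ longest axes of the ellipsoid of $W_j$. Choose $\varrho=\Theta(r_{k+1})$ such that $\|(I-\Pi_j)w\|\le\varrho/4$ for every $j$ in the class and every $w\in W_j$.

Split the class into parts such that, within a part, $|t_i-t_j|\le h/\varrho$ and $\|\Pi_j-\Pi\|\le1/4$ for a common rank-$k$ orthogonal projection $\Pi$. This needs $O(1+T\varrho/h)=O(Qr_{k+1})$ parts. Each set $\Pi Y_j$ lies in $5\mathbb B$ and has $k$-dimensional volume $\Omega(r_1\cdots r_k)$.

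Suppose $\Pi y_i=\Pi y_j$ for some $y_i\in Y_i$ and $y_j\in Y_j$ in the same part, and let $w=y_j-y_i$. Since $F_{t_i}-F_{t_j}$ is $(h/\varrho)$-Lipschitz,
$$\big(F_{t_i}(y_j)-\min F_{t_i}\big)+\big(F_{t_j}(y_i)-\min F_{t_j}\big)\le(2+\|w\|/\varrho)\,h .$$
By (1), $w\in(2+\|w\|/\varrho)W_i$. As $\Pi w=0$,
$$\tfrac34\|w\|\le\|(I-\Pi_i)w\|\le\tfrac12\varrho+\tfrac14\|w\|,$$
so $\|w\|\le\varrho$. Thus both points lie in $K_{t_i}(3h)\cap K_{t_j}(3h)$. This gives $J_S(y_i,y_j)\le6h$ and $w\in3W_i\cap3W_j$, so $i$ and $j$ are linked by Lemma 1(c). The sets $\Pi Y_j$ therefore have bounded overlap, and each part has $O(1/(r_1\cdots r_k))$ indices. This proves (6).

*Step 5: the worst shape.* Let $N''$ be $N'$ divided by the largest hidden constant in (4) and (6). Put $c=\ln(Q/N'')$, $a_i=\ln(1/r_i)$ and $a=\frac12\ln(1/\eta)$. Then (6) reads $a_{k+1}\le c+a_1+\dots+a_k$. So $c\ge0$, and $a_k\le2^{k-1}c$ by induction. Now (4) gives
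$$\ln Q\le\Psi(c,a):=c+\sum_{k=1}^d\min\{2^{k-1}c,\,a\}.$$
The rays $a=2^mc$ for $0\le m<d$ cut the nonnegative quadrant into cones on which $\Psi$ is linear. On the $m$-th ray, $\Psi=(d-m+1)a$ and $c+2a=(2+2^{-m})a$. On the two axes, $c+2a\ge\Psi$. Hence $c+2a\ge(1-\rho_d)\Psi$ on the whole quadrant, and
$$\ln(\eta N'')=\ln Q-(c+2a)\le\rho_d\ln Q.\qquad∎$$

**Proof of Theorem 1.** Fix the list of all released noisy values. It determines every query, accuracy and step. Given this list, the charges and movements of a record depend only on that record and its arrival time. So the noiseless values for two neighboring streams differ only by the contributions of the two versions of the changed record.

A record that joins a monitor adds $q(f)$ once and subtracts it at most once. Each change lies in at most $2L^2+1\le3L^2$ dyadic intervals. Within one generation, the monitors it joins satisfy $\sum|q(f)|/s\le b$, because it leaves before joining the monitor that exceeds its budget.

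Let $\Delta_i$ be the difference between the $i$-th noiseless values, and let $s_i$ be the corresponding noise scale. Counting two versions and $2L^2$ generations,
$$\sum_i|\Delta_i|/s_i\le2\cdot2L^2\cdot2\cdot3L^2\cdot15L^4\,b=360L^8b.\tag{7}$$
The density of the list is a product of conditional Laplace densities, so (7) bounds the log-likelihood ratio.

There are at most $2Q^4$ noise variables, and they are independent after division by their scales. With probability at least $1-2Q^4e^{-5L^2}\ge1-1/Q$, each is at most $5L^2$ times its scale. A reading adds at most $3L^2$ of them, so its error is at most $s$. ∎

**Proof of Lemma 3.** (a) The sum of $q\ge0$ never increases, which gives the first two claims. A test opens $O(L^2)$ monitors, each with total charge at most $2Ln/s$. The first also has charge at most $2L$. A later monitor of accuracy $s'$ is opened only when the sum is at most $H+4s'$, so its charge is at most $5H/s$.

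(b) Each replacement doubles $|\det(v_1,\dots,v_d)|$, which stays in $[Q^{-d},1]$. So there are $O(L^2)$ sweeps of $O(1)$ tests, whatever the noise. Each final $v_i$ is an initial vector or passed a test before the last sweep. In both cases $D_S(x,v_i)\le h$, so $E\subseteq M_S(x,h)$.

Suppose $\sum_ia'_iv_i\in M_S(x,h)$ with $\|a'\|_\infty=8$. Rounding $a'/4$ gives $a\in(\frac1{4d}\mathbb Z)^d$ with $\|a\|_\infty=2$ and $\|a-a'/4\|_1\le1/8$. Then $u=\sum_ia_iv_i$ has $\|u\|_x\le1/2$, so $u\in\mathbb B$ and $D_S(x,u)\le h/2$. It would have passed in the last sweep, a contradiction. Hence $M_S(x,h)\subseteq8dE$. ∎

**Proof of Lemma 4.** *Slopes.* Consider the creation of an anchor $(x_k,E_k)$ with parent $(\bar p,\bar E)$. The search at level $k-1$ ran after the search at level $k$. So its reference sum $\tilde S$ is a sub-sum of the reference sum of $E_k$. Since $x_k\in K_t(h_{k-1})$, Lemmas 3(b) and 1(c) give
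$$E_k\subseteq M_{\tilde S}(x_k,h_{k-1})\subseteq O(1)\,M_{\tilde S}(x_{k-1},h_{k-1})\subseteq O(1)\,E_{k-1}\subseteq L^2\bar E .$$
Let $\varepsilon_k$ be the largest value of $|\langle\hat\nabla-\nabla S'(p),u\rangle|$ over the group's level-$k$ anchors $(p,E)$ and $u\in E$. Then $\varepsilon_0\le\sigma$ and $\varepsilon_k\le\sigma+L^2\varepsilon_{k-1}$, so $\varepsilon_k\le2L^{2k}\sigma$. As $\ell\le L-1$,
$$L\varepsilon_\ell+\sigma\le L^{2L}\sigma\le h/R^2.\tag{8}$$

*Lower bound.* The convex function $B_{S'}(\cdot,p)-\sigma$ is at most the reading at each kept point, so it is at most $\operatorname{env}$. The model is finite only within $p+LE$. The claim follows from (8).

*Upper bound.* Let $S$ be the reference sum of $E$, and let
$$X=\{y\in p+LE:B_S(y,p)\le Lh\}.$$
This set is convex and contains $p+E$. It contains $K_t(h)$ by Lemmas 1(c) and 3(b). All net points in $X$ are kept, by Lemma 3(a).

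Let $y\in(1-\lambda)K_t(h)+\lambda x_\ell$. Since $x_\ell+\frac12E\subseteq p+E$, we have $y+\frac\lambda2E\subseteq X$.

We claim that $y$ is a convex combination of net points $y'$ with $\|y'-y\|_E\le3R^{-4}$. Given $w\ne0$, let $u\in E$ maximize $\langle w,u\rangle$. A net point $y'$ within $R^{-4}$ of $y+2R^{-4}u$ has $\langle w,y'-y\rangle>0$. So no hyperplane separates $y$ from these points, which proves the claim.

Each such $y'$ equals $(1-\tau)y+\tau y''$ with $y''\in X$ and $\tau=48R^{-3}$. As $B_{S'}\le B_S$,
$$B_{S'}(y',p)\le B_{S'}(y,p)+\tau Lh\le B_{S'}(y,p)+h/R^2 .$$
Thus $\operatorname{env}(y)\le B_{S'}(y,p)+h/R^2+\sigma$, and (8) completes the proof. ∎

**Proof of Lemma 5.** Assume $n\ge1$, since an empty group is charged nothing.

*Charge per anchor.* We show that each level-$k$ anchor accounts for a charge of at most $R^{O(1)}\min\{h_k,n\}/\sigma$.

- For its shape tests, this is Lemma 3(a).
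- For a slope monitor, $\sum_f|q(f)|\le2n$, which suffices when $k=0$. For $k\ge1$, apply (3) to each member and add up. By Lemmas 3(b) and 1(c), the current sum $S'$ satisfies
$$\sum_f|q(f)|\le D_{S'}(p,v_i)+2B_{S'}(p,\bar p)=O(h_{k-1})=O(Rh_k).$$
- The searches in a step with index $\ell$ occur only when a level-$\ell$ anchor is then created, and we assign them to it. By Lemma 3 their charge is at most $L^{O(1)}\min\{1,n/h_\ell\}$, which is within that anchor's allowance.

*Number of anchors.* Let $S^0$ be the group's sum at its first use, and let $h=h_k$. Consider level-$k$ anchors $(p,E)$ and, created later, $(p',E')$, with reference sums $S$ and $\tilde S$. Suppose that $p'-p\in\frac1{16d}M_{S^0}(p,h)$.

By Lemma 3(b), the first anchor covers $p'$. Since the second was created anyway, $E'\not\subseteq LE$. On the other hand, Lemma 1(b) gives
$$E\subseteq M_S(p,h)\subseteq14M_S(p',h)\subseteq14M_{\tilde S}(p',h)\subseteq112d\,E'.$$
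Together these imply $\operatorname{vol}(E')\ge\Omega(L)\operatorname{vol}(E)>2\operatorname{vol}(E)$.

Now split the level-$k$ anchors into $O(L^2)$ classes in which the volumes agree within a factor 2. By the above, each class satisfies the hypotheses of Lemma 2 for $S^0$. So the number $N_k$ of level-$k$ anchors obeys $N_k\min\{h_k,n\}\le L^{O(1)}Q^{\rho_d}n$. Summing over $k$ proves the lemma. ∎

**Proof of Theorem 2.** Whatever the noise, each of the at most $QL$ steps opens $R^{O(1)}$ monitors. The total is at most $Q^2$, so Theorem 1 gives privacy. We work on the accuracy event and show by induction that the run is regular.

The point $x_0$ is $h_0$-central. Indeed, for $u\in c_0W_t(h_0)\subseteq10c_0\mathbb B$,
$$F_t(x_0+u)-\min F_t\le2T+30c_0T\le4T.$$

Suppose the run is regular up to line (c) of some step. Let $n_g$ be the number of records that have entered generation $g$. Each of them belongs to at most $2L^2$ groups of that generation. By Lemma 5, the total charge in the generation is at most
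$$2L^2R^{O(1)}Q^{\rho_d}n_g/\sigma\le R^{O(1)}L^{2L}Q^{1+\rho_d}n_g/T\le n_gb/2,$$
because $R^{O(1)}=o(L^L)$. A record leaves only after being charged more than $b$, so at most $n_g/2$ have left. Hence at most $T2^{-2L^2}=T/Q^2$ records have been discarded. On $5\mathbb B$, their sum is within $5T/Q^2$ of a constant.

Put $\zeta=h_{\ell+1}/8=\lambda h_\ell$ and $K'=(1-\lambda)K_t(\zeta)+\lambda x_\ell$. By convexity, $K'\subseteq K_t(2\zeta)$. Sum Lemma 4 over the live groups, and note that $8L^4h_\ell/R^2+5T/Q^2\le\zeta$. After adding a constant to $\hat F$, we get
$$\hat F\ge F_t-\zeta\ \text{ on }5\mathbb B,\qquad \hat F\le F_t+\zeta\ \text{ on }K'.$$
So $\min_{5\mathbb B}\hat F-\min F_t\in[-\zeta,3\zeta]$, and therefore $K'\subseteq\hat K\subseteq K_t(8\zeta)=K_t(h_{\ell+1})$. By (1),
$$\hat K-\hat K\supseteq\tfrac12W_t(\zeta)\supseteq\tfrac1{16}W_t(h_{\ell+1}).$$
By (2), $x_{\ell+1}$ is $h_{\ell+1}$-central. This completes the induction.

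At each update the excess risk is thus at most $h_L=4T/Q$. Each further record adds at most 2, so it never exceeds $4T/Q+2\lceil T/Q\rceil\le8T/Q$. Consecutive values of $Q=2^{L^2}$ differ by a factor $Q^{o(1)}$. The choice of $L$ therefore gives $Q=(\epsilon T)^{1/(1+\rho_d)-o(1)}$, which yields the bound. ∎

**Proof of Corollary 1.** Replace each Laplace variable by a Gaussian whose standard deviation is the same scale $s_i$. The accuracy event still has probability at least $1-1/Q$, so the excess risk is still $8T/Q$.

We have $|\Delta_i|\le4L$ and $s_i\ge\sigma/(15L^4)$. By (7), for every list of released values,
$$\sum_i(\Delta_i/s_i)^2\le\mu^2:=\frac{60L^5}{\sigma}\cdot360L^8b=\frac{Q^{2+\rho_d+o(1)}}{T^2}.$$
The log-likelihood ratio equals $\sum_i(\Delta_i/s_i)\chi_i+\frac12\sum_i(\Delta_i/s_i)^2$. Here the $\chi_i$ are independent standard Gaussians, and each coefficient is determined by earlier releases. By the exponential supermartingale bound, this exceeds $\mu\sqrt{2\ln(1/\delta)}+\mu^2/2$ with probability at most $\delta$.

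So the algorithm is $(\epsilon,\delta)$-private if $\mu\le\epsilon'/2$. The largest such $L$ gives $Q=(\epsilon'T)^{2/(2+\rho_d)-o(1)}$. ∎

**Proof of Theorem 3.** Constants here may depend on $\mathcal C$. After a translation and a dilation, $\mathcal C$ is a bounded set containing $[0,1]^d$. It suffices to construct losses with gradients and Hessians of size $O(1)$, and then rescale them.

*The grid.* For $d\ge3$ let $m$ attain $\rho_d$, and for $d\le2$ let $m=0$. For an integer $u\ge4$, put
$$n_i=u^{\min\{2^{i-1},2^m\}},\qquad N=\prod_{i\le d}n_i,\qquad\eta=n_d^{-2},\qquad n=\lfloor N/(4\epsilon)\rfloor .$$
Let $\Lambda=\operatorname{diag}(n_1,\dots,n_d)$. List the points of $\prod_i\{\frac12,\frac32,\dots,n_i-\frac12\}$ as $y^1,\dots,y^N$ in snake order, starting at $(\frac12,\dots,\frac12)$. Lower coordinates change faster, and consecutive points differ by one in a single coordinate.

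*The secret records.* Fix a smooth function $\varphi$ supported in $\frac12\mathbb B$, with $\|\nabla^2\varphi\|\le\frac12$ and $\varphi(y)=\kappa y_1$ on $\frac14\mathbb B$, for a constant $\kappa\in(0,\frac14)$. For $z\in\{\pm1\}^N$ define
$$\psi_z(y)=\tfrac12\|y\|^2+\sum_jz_j\varphi(y-y^j),\qquad f_z(x)=\eta\,\psi_z(\Lambda x).$$
The Hessian of $\psi_z$ lies between $\frac12I$ and $\frac32I$. Since $\eta n_i^2\le1$, the loss $f_z$ is convex, with gradient and Hessian of size $O(1)$ on $\mathcal C$.

*The stream.* Begin with $n$ copies of $f_z$. Continue with 1-Lipschitz linear losses that do not depend on $z$, chosen so that their sum at a time $t_j$ is $x\mapsto-n\eta\langle y^j,\Lambda x\rangle$, for $j=1,\dots,N$. Pad with zero losses.

A move in coordinate $i$ takes $\lceil n\eta n_i\rceil$ rounds and occurs at most $\prod_{l\ge i}n_l$ times. Reaching $y^1$ takes no longer than one move in each coordinate. Since $n_i\le u\,n_1\cdots n_{i-1}$, we have $n_i\prod_{l\ge i}n_l\le uN$. So the stream needs
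$$O(n+N+n\eta\,uN)\tag{9}$$
rounds.

*Decoding.* In the variable $y=\Lambda x$, the objective at time $t_j$ is $n\eta(\psi_z(y)-\langle y^j,y\rangle)$. It is $(n\eta/2)$-strongly convex, and its gradient vanishes at the feasible point $y^j-\kappa z_je_1$. If the excess risk is below $n\eta\kappa^2/4$, the first coordinate of $\Lambda\theta_{t_j}-y^j$ has sign $-z_j$. The outputs then determine $z$ with probability at least $2/3$.

Any two of these $2^N$ streams differ in at most $n$ records. By group privacy, on one fixed stream each of the $2^N$ decoding outcomes has probability at least $\frac23e^{-\epsilon n}\ge\frac23e^{-N/4}$. These probabilities add up to more than 1, which is impossible. So the excess risk is $\Omega(n\eta)=\Omega(\eta N/\epsilon)$.

*Choice of $u$.* For $d\le2$, take $u=4$. Then (9) is $O(1/\epsilon)$ and the bound is $\Omega(1/\epsilon)$.

For $d\ge3$, let $V=uN=u^{2^m(d-m+1)}$. Then $\eta N=Vu^{-1-2^{m+1}}=V^{\rho_d}$, and (9) is $O(V^{1+\rho_d}/\epsilon)$. The largest $u$ for which this is at most $T$ has $V^{1+\rho_d}=\Omega(\epsilon T)$. The excess risk is therefore $\Omega(V^{\rho_d}/\epsilon)=\Omega(\epsilon^{-1}(\epsilon T)^{\gamma_d})$. ∎
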